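\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ct}[1]{\mathcal{#1}}
\newcommand{\doc}{{\em Proof.}\ }
\newcommand{\bo}{\hfill$\Box$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{ON DISCOUNT FUNCTIONS FOR WHICH\\ THE HAMILTONIAN IS A LIMITING GRADIENT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon problems with autonomous dynamics, free right end, and running cost $D(t)f_0(x,u)$. Here $D$ is a positive $C^1$ discount function with rate $r=-\dot D/D$. A uniformly overtaking optimal process is assumed to exist, and its payoff is assumed to converge. For exponential $D$, it is known that one solution of the Pontryagin Maximum Principle both is a limiting gradient of the payoff and satisfies the Michel condition, i.e., its Hamiltonian vanishes at infinity. We find all $D$ for which this is true in every such problem.

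The Michel condition is necessary in every problem if and only if $r$ has bounded variation near infinity. In that case it is compatible with the limiting condition in which the initial state and the initial time are varied together. The proof is a mountain pass argument. If only the initial state is varied, as in the usual definition of a limiting co-state arc, the two conditions are compatible in every problem if and only if $r$ is eventually constant. In particular, for hyperbolic discounting there is a smooth problem in which each condition is met by some multiplier, but no multiplier meets both. This cannot happen if $r$ is bounded and $f_0\geq0$.
\end{abstract}

\section*{Introduction}

On an infinite horizon, the Pontryagin Maximum Principle (PMP) remains valid but says nothing about the co-state at the right end \cite{Halkin}. We compare two ways of filling this gap.

The first is due to Michel \cite{Michel}. For autonomous dynamics and the discount $e^{-rt}$, the multiplier can be chosen so that the Hamiltonian tends to zero. Versions of this condition for nonsmooth problems, variational problems, and growth models are given in \cite{Ye,Kam,AK}. In \cite{SS} it is obtained for integrands that depend explicitly on time, under integrability assumptions.

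The second goes back to Seierstad \cite{Sei} and was developed by Khlopin \cite{Kh13,Kh15}. One freezes the optimal control, differentiates the payoff on $[0,\tau_n]$ with respect to the initial state near its optimal value, and lets $\tau_n\to\infty$. The resulting limiting solutions of the PMP generalize the Aseev--Kryazhimskii formula \cite{AK,AV}. Later work \cite{Bel,Kh17,Kh19} extends conditions of this kind to weaker optimality criteria and to terminal constraints.

Each condition says that \emph{some} multiplier has a certain property. To use them together, one needs a single multiplier with both. Khlopin \cite{KhH} proved that it exists for exponential discounting, if the process is uniformly overtaking optimal and its payoff converges. He also showed that the co-state and the Hamiltonian then form a limiting gradient with respect to state and time. His proof relies on the fact that a shift of time multiplies the payoff by a constant, so that convergence of payoffs gives convergence of their derivatives in the shift. For hyperbolic discounting \cite{LP}, or for a mixture of exponentials \cite{Wei}, this is false. We therefore ask: \emph{for which discount functions do the conclusions of \cite{KhH} hold?} We have not found this question in the literature.

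We keep the optimality criterion of \cite{KhH} and the convergence of the optimal payoff. The two limiting conditions of that paper turn out to have different answers.
\begin{itemize}
\item The Michel condition holds in every problem exactly when the discount rate has bounded variation on some half-line. It then holds together with the limiting condition in state and time (Theorems~\ref{T1} and~\ref{T2}).
\item It holds in every problem together with the limiting condition in the state alone exactly when the rate is constant on some half-line. This remains so even if the horizons $\tau_n$ may be chosen to suit the problem (Theorem~\ref{T3}).
\end{itemize}
Thus the compatibility of two transversality conditions singles out eventually exponential discounting, much as time consistency singles out exponential discounting in \cite{Strotz}. For a bounded rate and a nonnegative running cost, compatibility is restored (Theorem~\ref{T4}). The existence of a multiplier with vanishing Hamiltonian, taken alone, is close in spirit to \cite{Michel,SS}. Our contribution is its compatibility with the limiting conditions and the exact thresholds.

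In \cite{Kh15,KhH} the multiplier comes from almost minimizers of truncated problems. In Theorem~\ref{T1} it comes from almost critical points of saddle type. We use the deformation argument of the mountain pass theorem \cite{AR}, localized in the manner of \cite{GP}. The change of time is taken from \cite{Michel}, and the backtracking of solutions from \cite{Kh15,KhH}. Passing from finitely many variations to all of them by compactness is also standard; see \cite{DO}.

Sections~\ref{S1} and~\ref{S2} contain the setting and the two limiting conditions. The results are stated in Section~\ref{S3}, and the lemmas are collected in Section~\ref{S4}. Section~\ref{S5} proves Theorems~\ref{T1} and~\ref{T4}. Section~\ref{S6} constructs the example that completes Theorem~\ref{T3}.

\section{Problem statement and definitions}\label{S1}

A \emph{discount function} is a positive function $D\in C^1([0,\infty))$. Its \emph{rate} is $r=-\dot D/D$. We extend $D$ to $\R$ by setting $r(t)=r(0)$ for $t<0$.

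Let $\X$ be a finite-dimensional Euclidean space. Consider the problem
\begin{equation}\label{P}
\begin{gathered}
\text{Minimize } l(x(0))+\int_0^\infty D(t)f_0(x,u)\,dt\\
\text{subject to } \dot x=f(x,u),\quad u\in U,\quad x(0)\in\ct C.
\end{gathered}
\end{equation}
Throughout the paper:
\begin{itemize}
\item $\ct C\subset\X$ is closed, and $l$ is locally Lipschitz continuous;
\item $U$ is a Borel subset of a finite-dimensional space;
\item $f$, $f_0$, and their derivatives in $x$ are continuous on $\X\times\mathrm{cl}\,U$;
\item $|f(x,u)|/(1+|x|)$ is bounded when $u$ ranges over a bounded subset of $U$.
\end{itemize}
Admissible controls are measurable, locally bounded functions $u:[0,\infty)\to U$. The trajectory generated by $u$ from $b$ is denoted by $x(b,u;\cdot)$. Let
\[
V(T)=\inf_{b\in\ct C,\ u}\Big[l(b)+\int_0^TD(t)f_0(x(b,u;t),u(t))\,dt\Big].
\]
Fix an admissible process $(x^*,u^*)$ with $x^*(0)=b_*\in\ct C$. Write $f_0^*(t)=f_0(x^*(t),u^*(t))$ and
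\[
J(b,s;T)=\int_0^TD(t+s)f_0\big(x(b,u^*;t),u^*(t)\big)\,dt .
\]
This is the payoff of the control $u^*$ started from the state $b$ at the time $s$. It is continuously differentiable in $(b,s)$.

\begin{definition}
The process $(x^*,u^*)$ is uniformly overtaking optimal if $l(b_*)+J(b_*,0;T)-V(T)\to0$ as $T\to\infty$.
\end{definition}

We always assume that $(x^*,u^*)$ is uniformly overtaking optimal and that
\begin{equation}\label{conv}
J_{**}=\lim_{T\to\infty}J(b_*,0;T)\quad\text{exists and is finite.}
\end{equation}
Hence $V(T)\to l(b_*)+J_{**}$. For a given $D$, the words \emph{in every problem} mean: for all data $\X,U,f,f_0,l,\ct C$ and all processes $(x^*,u^*)$ that satisfy the assumptions of this section.

We denote by $\partial l$ the Clarke subdifferential of $l$. For a convex set $\ct C$, $N^{\ct C}(b)$ is its normal cone at $b$.

\section{Limiting solutions of the maximum principle}\label{S2}

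Let $H(x,u,\psi,\lambda,t)=\psi f(x,u)-\lambda D(t)f_0(x,u)$. A \emph{solution of the PMP} is a nonzero pair $(\psi^*,\lambda^*)$, with $\lambda^*\ge0$, such that for almost all $t\geq0$
\begin{align}
-\dot\psi^*(t)&=\frac{\partial H}{\partial x}(x^*(t),u^*(t),\psi^*(t),\lambda^*,t),\label{adj}\\
\sup_{u\in U}H(x^*(t),u,\psi^*(t),\lambda^*,t)&=H(x^*(t),u^*(t),\psi^*(t),\lambda^*,t).\label{max}
\end{align}
It satisfies the \emph{Michel condition} if the right-hand side of \eqref{max} coincides almost everywhere with a continuous function $H^*[t]$, and $H^*[t]\to0$ as $t\to\infty$.

Let $\tau=(\tau_n)$ be an unbounded increasing sequence of times.

\begin{definition}\label{D2}
A solution $(\psi^*,\lambda^*)$ of the PMP is $\tau$-limiting if, for a subsequence $\tau'\subset\tau$, some $b_n\to b_*$, and some positive $\lambda_n\to\lambda^*$,
\begin{equation}\label{limx}
\psi^*(0)=-\lim_{n\to\infty}\lambda_n\frac{\partial J}{\partial b}(b_n,0;\tau_n').
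\end{equation}
It is $\tau$-limiting in $(x,t)$ if $H^*$ is defined and, for such sequences and some $s_n\to0$,
\begin{equation}\label{limxt}
(\psi^*(0),-H^*[0])=-\lim_{n\to\infty}\lambda_n\frac{\partial J}{\partial(b,s)}(b_n,s_n;\tau_n').
\end{equation}
\end{definition}

These are the limiting conditions for $x$ and for $(x,t)$ of \cite{KhH}, written at the initial time. If $U$ is closed and the derivatives of $f,f_0$ in $x$ are locally Lipschitz continuous in $x$, then a $\tau$-limiting solution exists for every $D$ and every $\tau$ \cite[Theorem 2.1]{Kh15}.

We will also use the description of these gradients by boundary value problems. For a parameter $s$, consider the system
\begin{equation}\label{shift}
\begin{gathered}
\dot x=f(x,u^*),\qquad \dot\phi=\lambda\dot D(t+s)f_0(x,u^*),\\
-\dot\psi=\psi\frac{\partial f}{\partial x}(x,u^*)-\lambda D(t+s)\frac{\partial f_0}{\partial x}(x,u^*).
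\end{gathered}
\end{equation}
By the Cauchy formula, its solutions satisfy
\begin{equation}\label{cauchy}
\begin{aligned}
\psi(T)=0&\iff\psi(0)=-\lambda\,\partial_bJ(x(0),s;T),\\
\phi(T)=0&\iff\phi(0)=-\lambda\,\partial_sJ(x(0),s;T).
\end{aligned}
\end{equation}

\section{The main results}\label{S3}

We begin with a necessary condition that is valid for any discount function. Its only additional hypothesis concerns the optimal process itself:
\begin{equation}\label{M}
\int_0^\infty\dot D(t+s)f_0^*(t)\,dt\quad\text{converges uniformly for $s$ near $0$.}
\end{equation}
Lemma~\ref{L1} shows that \eqref{M} follows from \eqref{conv} if $r$ has bounded variation on a half-line. It also holds if $r$ is bounded and $Df_0^*$ is summable, because then $|\dot D(t+s)|\le\mathrm{const}\cdot D(t)$ for $|s|\le1$.

\begin{theorem}\label{T1}
Let $(x^*,u^*)$ be uniformly overtaking optimal, and let \eqref{conv} and \eqref{M} hold. Then, for every $\tau$, the PMP has a solution $(\psi^*,\lambda^*)$ with $\lambda^*\in\{0,1\}$ that is $\tau$-limiting in $(x,t)$ and satisfies the Michel condition. Moreover,
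\begin{equation}\label{stat}
-H^*[T]=\lambda^*\int_T^\infty r(t)D(t)f_0^*(t)\,dt\qquad\forall T\ge0,
\end{equation}
and the sequences in \eqref{limxt} can be chosen with $J(b_n,s_n;\tau'_n)\to J_{**}$. If $\ct C$ is convex, this solution can also be required to satisfy
\begin{equation}\label{zero}
\psi^*(0)\in\lambda^*\partial l(b_*)+N^{\ct C}(b_*).
\end{equation}
\end{theorem}

In two respects our setting is narrower than that of \cite{KhH}. We assume continuity in $u$. Also, the condition at zero is proved there for every closed $\ct C$, with limiting subdifferentials and normal cones. We do not know whether that form of \eqref{zero} holds for general $D$. The next two theorems do not involve \eqref{zero}, and $\ct C$ is arbitrary in them.

\begin{theorem}\label{T2}
For a discount function $D$, the following are equivalent:
\begin{itemize}
\item[(a)] $r$ has bounded variation on some half-line $[t_0,\infty)$;
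\item[(b)] in every problem, some solution of the PMP satisfies the Michel condition;
\item[(c)] in every problem and for every $\tau$, some solution of the PMP satisfies the Michel condition and is $\tau$-limiting in $(x,t)$.
\end{itemize}
\end{theorem}
\doc
Lemma~\ref{L1} and Theorem~\ref{T1} give (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is clear.

Suppose that (a) fails. We use the classical argument that identifies the multipliers of convergent integrals. The variation of $r$ on an open interval is the supremum of $\int r\beta'$ over smooth $\beta$ with compact support in the interval and $|\beta|\le1$. So there are disjoint bounded intervals in $(0,\infty)$, tending to infinity, and smooth $\beta_n$ supported in them, with $|\beta_n|\le1/n$ and $\int r\beta_n'\ge1$. Put $\beta=\sum\beta_n$, and consider the problem without control
\[
\dot x=1,\qquad x(0)=0,\qquad l=0,\qquad f_0(x)=\beta'(x)/D(x).
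\]
Its only process has the payoff $\beta(T)\to0$. By \eqref{adj}, $\frac{d}{dt}H^*=\lambda^*r\beta'$. If $\lambda^*>0$, then $H^*$ increases by at least $\lambda^*$ across each of the intervals. If $\lambda^*=0$, then $H^*=\psi^*$ is a nonzero constant. Hence (b) fails.
\bo

\begin{theorem}\label{T3}
For a discount function $D$, the following are equivalent:
\begin{itemize}
\item[(a)] $r$ is constant on some half-line $[t_0,\infty)$;
\item[(b)] in every problem and for every $\tau$, some $\tau$-limiting solution satisfies the Michel condition;
\item[(c)] in every problem there is a $\tau$ for which some $\tau$-limiting solution satisfies the Michel condition.
\end{itemize}
If $r$ has bounded variation on a half-line and (a) fails, then (c) fails in a problem with $\X=U=\R^3$, a fixed initial state, and $f_0^*\equiv0$. The data of this problem are of class $C^\infty$ if $D$ is.
\end{theorem}
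\doc
Let $r\equiv r_\infty$ on $[t_0,\infty)$. Take the solution given by Theorem~\ref{T2}(c). By \eqref{cauchy} and continuous dependence, $(x^*,\psi^*,\lambda^*)$ is a locally uniform limit of solutions $(x_n,\psi_n,\lambda_n)$ of \eqref{shift} with $s=s_n\to0$ and $\psi_n(\tau_n')=0$.

For $t\ge t_0+1$ and large $n$ we have $D(t+s_n)=e^{-r_\infty s_n}D(t)$. So on this half-line $(x_n,\psi_n,e^{-r_\infty s_n}\lambda_n)$ solves the equations for $x$ and $\psi$ in \eqref{shift} with $s=0$. Continue it back to $t=0$ by these equations. The values at $t_0+1$ converge, hence so do the values at $0$. This gives \eqref{limx}, and (a)$\Rightarrow$(b) is proved.

The implication (b)$\Rightarrow$(c) is clear. Finally, (c) implies that $r$ has bounded variation on a half-line, by Theorem~\ref{T2}. So (c)$\Rightarrow$(a) follows from the last assertion of the theorem, which is proved in Section~\ref{S6}.
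\bo

For example, take $D(t)=(1+at)^{-k}$ with $a,k>0$, or a finite positive combination of at least two different exponentials. The rate is bounded and strictly decreasing. Thus the Michel condition is necessary, and so is \eqref{limx} by \cite{Kh15}, but in some smooth problem they cannot be imposed together. For a nonconstant periodic rate, or for $r(t)=1+\frac{\sin t}{1+t}$, the Michel condition itself is not necessary.

The incompatibility does not occur under the lower bounds on the cost that are common in applications.

\begin{theorem}\label{T4}
Let $(x^*,u^*)$ be uniformly overtaking optimal, let \eqref{conv} hold, and let $r$ be bounded. Suppose that $f_0\ge0$, or that $f_0$ is bounded below and $D$ is summable on $[0,\infty)$. Then, for every $\tau$, some $\tau$-limiting solution satisfies the Michel condition and \eqref{stat}. If $\ct C$ is convex, it can also be required to satisfy \eqref{zero}.
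\end{theorem}

\section{Auxiliary lemmas}\label{S4}

For a function $a$ on a half-line, put $\|a\|=\sup|a|+\mathrm{Var}\,a$. This norm is submultiplicative. For continuous $a$ and absolutely continuous $F$, integration by parts gives Abel's inequality
\begin{equation}\label{abel}
\Big|\int_{t_1}^{t_2}a\dot F\,dt\Big|\le2\|a\|\max_{[t_1,t_2]}|F|.
\end{equation}
Define $Q_\sigma(t)=D(t-\sigma)/D(t)$.

\begin{lemma}\label{L1}
Let $r$ have bounded variation on $[t_0,\infty)$. Then there is $M$ such that, on $[t_0+1,\infty)$ and for $|\sigma|\le1$,
\[
\|Q_\sigma-1\|\le M|\sigma|,\qquad\|\partial_\sigma Q_\sigma\|\le M.
\]
Moreover, \eqref{conv} implies \eqref{M}.
\end{lemma}
\doc
Let $R$ be the norm of $r$ on $[t_0,\infty)$. Since $\ln Q_\sigma(t)=\int_0^\sigma r(t-s)\,ds$, we have $\|\ln Q_\sigma\|\le R|\sigma|$. Hence $\|Q_\sigma-1\|\le e^{R|\sigma|}-1$. The second estimate follows from $\partial_\sigma Q_\sigma=r(\cdot-\sigma)Q_\sigma$.

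Finally, $\dot D(t-\sigma)=-\partial_\sigma Q_\sigma(t)\,D(t)$. So \eqref{M} follows from \eqref{abel} with $a=\partial_\sigma Q_\sigma$ and $F(t)=J(b_*,0;t)-J_{**}$.
\bo

The next lemma takes the place of Ekeland's principle. The functions in it are almost nonnegative on a hyperplane and almost nonpositive on a segment that crosses it. No bound on their gradients is assumed.

\begin{lemma}\label{L2}
Let $P$ be a convex compact subset of a Euclidean space, $p_*\in P$, $W=P\times[-1,1]$, and $w_*=(p_*,0)$. Let $g_n$ be continuously differentiable near $W$, and suppose that
\begin{gather}
\liminf_{n\to\infty}\ \min_{p\in P}g_n(p,0)\ge0,\label{h1}\\
\limsup_{n\to\infty}\ \max_{|\sigma|\le\eta}g_n(p_*,\sigma)\le o(\eta)\quad\text{as }\eta\downarrow0.\label{h2}
\end{gather}
Then there are $w_n\in W$ and $\delta_n\to0$ such that $w_n\to w_*$, $g_n(w_n)\to0$, and
\begin{equation}\label{vi}
\nabla g_n(w_n)(w-w_n)\ge-\delta_n\qquad\forall w\in W.
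\end{equation}
\end{lemma}
\doc
Fix $\delta\in(0,1)$. It suffices to show that, for all large $n$, the compact set
\[
Z=\{w\in W:\ |w-w_*|\le\delta,\ |g_n(w)|\le\delta\}
\]
contains a point $w_n$ that satisfies \eqref{vi} with $\delta_n=\delta$.

Let $d\ge2$ be the diameter of $W$. By \eqref{h1} and \eqref{h2}, we can choose $\eta\in(0,\delta/2)$ so that, with $\varepsilon=\delta\eta/(4d)$ and for all large $n$,
\begin{equation}\label{lev}
g_n(p,0)>-\varepsilon\quad(p\in P),\qquad g_n(p_*,\sigma)<\varepsilon\quad(|\sigma|\le\eta).
\end{equation}
Suppose that for one such $n$ the required point does not exist. Then for each $w\in Z$ there is $w'\in W$ with $\nabla g_n(w)(w'-w)<-\delta$, and the same $w'$ works in a neighborhood of $w$. Since $W$ is convex, a partition of unity gives a Lipschitz map $Y:W\to W$ with
\[
\nabla g_n(w)(Y(w)-w)<-\delta\qquad\forall w\in Z.
\]
The flow of $\dot w=Y(w)-w$ leaves $W$ invariant and has speed at most $d$. Apply it, for the time $\eta/(2d)$, to the segment $\{p_*\}\times[-\eta,\eta]$.

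Each point moves by at most $\eta/2$, so it stays within $\delta$ of $w_*$. Along its path, $g_n$ starts below $\varepsilon$ and decreases at a rate greater than $\delta$ whenever $|g_n|\le\delta$. At the final time, therefore, $g_n\le\max\{-\delta,\,\varepsilon-2\varepsilon\}=-\varepsilon$.

The two ends of the segment remain on opposite sides of the hyperplane $\sigma=0$. So the image of the segment meets $P\times\{0\}$, which contradicts \eqref{lev}.
\bo

We now introduce the variations. Let $\ct A$ be the set of pairs $\alpha=(u,v)$ such that $u$ is an admissible control, $v$ is measurable with values in $[1/2,2]$, and $\alpha(t)$ coincides with $\alpha_0(t)=(u^*(t),1)$ for all large $t$. Fix $\alpha_1,\dots,\alpha_N\in\ct A$, and write $\alpha_i=(u_i,v_i)$ for $0\le i\le N$. Let
\[
\Delta=\Big\{\mu\in\R^N:\ \mu_i\ge0,\ \sum_{i=1}^N\mu_i\le1\Big\},\qquad\mu_0=1-\sum_{i=1}^N\mu_i .
\]
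Consider the system and the payoff
\begin{gather}
\dot x=\sum_{i=0}^N\mu_iv_if(x,u_i),\quad\dot z=\sum_{i=0}^N\mu_iv_i,\quad x(0)=b,\quad z(0)=\sigma,\label{mix}\\
I(b,\mu,\sigma;T)=\int_0^T\sum_{i=0}^N\mu_iv_iD(z)f_0(x,u_i)\,dt.\nonumber
\end{gather}
The function $I$ is defined and continuously differentiable for all $(b,\mu,\sigma)$. Also $I(b,0,\sigma;T)=J(b,\sigma;T)$.

\begin{lemma}\label{L3}
$\displaystyle\liminf_{T\to\infty}\ \inf_{b\in\ct C,\ \mu\in\Delta}\big[l(b)+I(b,\mu,0;T)\big]\ge l(b_*)+J_{**}.$
\end{lemma}
\doc
First take one pair $(u,v)\in\ct A$. Let $\dot x=vf(x,u)$, $\dot z=v$, $x(0)=b\in\ct C$, and $z(0)=0$. The map $z$ is bi-Lipschitz, and $(x\circ z^{-1},u\circ z^{-1})$ is an admissible process of \eqref{P}. Changing the variable of integration, we get
\[
l(b)+\int_0^TvD(z)f_0(x,u)\,dt\ge V(z(T))\ge\inf_{T'\ge T/2}V(T').
\]
Now regard the payoff as an extra coordinate. By the chattering lemma \cite{Gam}, a solution of \eqref{mix} with $\mu\in\Delta$ is a uniform limit on $[0,T]$ of solutions generated by pairs that switch among $\alpha_0,\dots,\alpha_N$. So the same lower bound holds for $l(b)+I(b,\mu,0;T)$. It remains to recall that $V(T')\to l(b_*)+J_{**}$.
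\bo

The last lemma is used only in the example. Suppose that $r$ has a finite limit $r_\infty$ and is not constant on any half-line. Then we can fix $\kappa\in\{-1,1\}$ such that
\begin{equation}\label{kappa}
\kappa\,(r(t)-r_\infty)<0\quad\text{for arbitrarily large }t.
\end{equation}

\begin{lemma}\label{L4}
Let $\delta,T>0$, and let $e\le0$ be a smooth function with $e(m)=0$ for $\kappa m\le\delta$. Then there is a nonnegative function $B\in C^2(\R^2)$, with compact support in $(T,\infty)\times\R$ and with $B(c,0)\equiv0$, such that
\[
\Gamma(\sigma,c)=\int_{-\infty}^cQ_\sigma(t)\,\partial_tB(t,\sigma)\,dt\ge e(\sigma)\qquad\text{for all $c$ and all }|\sigma|\le1/2.
\]
Equality holds when $c$ lies beyond the support of $B$. If $D\in C^\infty$, then $B\in C^\infty$.
\end{lemma}
\doc
Let $\kappa\sigma>0$. Suppose that $r(t)\le r(t-\sigma)$ for all large $t$. Iterating this inequality with the step $|\sigma|$ gives $\kappa(r(t)-r_\infty)\ge0$ for all large $t$, contrary to \eqref{kappa}. Hence
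\[
\partial_tQ_\sigma(t)=Q_\sigma(t)\big(r(t)-r(t-\sigma)\big)
\]
is positive on some interval in $(T,\infty)$. Take a nonzero smooth $\beta\ge0$, supported in this interval, that is first nondecreasing and then nonincreasing. Then
\[
\hat\beta(\sigma):=\int Q_\sigma\beta'\,dt=-\int\beta\,\partial_tQ_\sigma\,dt<0.
\]
As a function of $\sigma$, $\hat\beta$ is a convolution of two $C^1$ functions, one with compact support. So it is of class $C^2$. By the shape of $\beta$, we have $\int_{-\infty}^cQ_\sigma\beta'\,dt\ge\hat\beta(\sigma)$ for all $c$ whenever $\hat\beta(\sigma)<0$.

Cover the compact set $\{\delta\le\kappa\sigma\le1/2\}$ by finitely many open intervals on which the corresponding functions $\hat\beta_i$ are negative. Let $(a_i)$ be a subordinate smooth partition of unity on this set, and put
\[
B(c,m)=\sum_i\frac{a_i(m)e(m)}{\hat\beta_i(m)}\,\beta_i(c).
\]
The coefficients of the $\beta_i$ are nonnegative, and all the assertions follow.
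\bo

\section{Proofs of Theorems \ref{T1} and \ref{T4}}\label{S5}

\subsection{Reduction to finitely many variations}\label{S51}

By \eqref{conv} and \eqref{M}, the functions $J(b_*,\cdot\,;T)$ converge in $C^1$ near zero to a function $\Phi$, with
\[
\Phi(0)=J_{**},\qquad\Phi'(0)=\int_0^\infty\dot Df_0^*\,dt .
\]
Let $\ct C'=\{b\in\ct C:|b-b_*|\le1\}$ if $\ct C$ is convex, and let $\ct C'=\{b_*\}$ otherwise. Put
\[
\ct H(x,z,\psi,\phi,\lambda;u,v)=v\big(\psi f(x,u)+\phi-\lambda D(z)f_0(x,u)\big).
\]
Consider the compact set
\[
\Sigma=\{(\psi_0,\phi_0,\lambda):\ \lambda\ge0,\ \lambda+|\psi_0|+|\phi_0|=1\}.
\]
Each of its points determines a solution $(x^*,\psi,\phi)$ of \eqref{shift} with $s=0$, $\psi(0)=\psi_0$, and $\phi(0)=\phi_0$. We impose the following conditions on such a point:
\begin{gather}
\psi_0\in\lambda\partial l(b_*)+N^{\ct C'}(b_*),\label{c1}\\
\phi_0+\lambda\Phi'(0)=0,\label{c2}\\
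\int_0^\infty\big[\ct H(x^*,t,\psi,\phi,\lambda;\alpha(t))-\ct H(x^*,t,\psi,\phi,\lambda;\alpha_0(t))\big]dt\le0.\label{c3}
\end{gather}

Suppose that a point of $\Sigma$ satisfies \eqref{c1}, \eqref{c2}, and \eqref{c3} for all $\alpha\in\ct A$. Let $\alpha$ equal $(u,1)$ on an arbitrary interval and $\alpha_0$ elsewhere, where $u$ runs through a countable dense subset of $U$. This gives \eqref{max}. The same argument with $(u^*,1/2)$ and $(u^*,2)$ gives
\[
H(x^*,u^*,\psi,\lambda,t)=-\phi(t)\quad\text{almost everywhere.}
\]
By \eqref{shift} and \eqref{c2}, $\phi(T)=-\lambda\int_T^\infty\dot Df_0^*\,dt$. So $H^*=-\phi$ satisfies \eqref{stat} and tends to zero. If $\lambda=0$, then $\phi_0=0$ by \eqref{c2}, so $\psi_0\ne0$. If $\lambda>0$, we may divide by $\lambda$. For convex $\ct C$, \eqref{c1} is \eqref{zero}.

Let $\Lambda$ be the set of points of $\Sigma$ that are limits of $\lambda_n(-\nabla J(b_n,s_n;\tau_n'),1)$, where
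\[
\lambda_n>0,\quad\tau'\subset\tau,\quad(b_n,s_n)\to(b_*,0),\quad J(b_n,s_n;\tau'_n)\to J_{**}.
\]
It is closed, by a diagonal argument. Each of the conditions \eqref{c1}--\eqref{c3} also defines a closed set. By the finite intersection property, Theorem~\ref{T1} follows if, for any $\alpha_1,\dots,\alpha_N\in\ct A$, some point of $\Lambda$ satisfies \eqref{c1}, \eqref{c2}, and \eqref{c3} for these $N$ pairs. Fix such pairs, and a time $\theta$ after which they all coincide with $\alpha_0$.

\subsection{Almost critical points}

Let $l_n$ be mollifications of $l$ with radii tending to zero. They converge to $l$ uniformly on $\ct C'$. If $b_n\to b_*$, then $\nabla l_n(b_n)$ is bounded and its partial limits lie in $\partial l(b_*)$.

Put $P=\ct C'\times\Delta$, $p_*=(b_*,0)$, and
\[
g_n(b,\mu,\sigma)=l_n(b)+I(b,\mu,\sigma;\tau_n)-l(b_*)-J_{**}-\sigma\Phi'(0).
\]
Condition \eqref{h1} holds by Lemma~\ref{L3}. Condition \eqref{h2} holds because, uniformly for small $\sigma$,
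\[
g_n(p_*,\sigma)\to\Phi(\sigma)-\Phi(0)-\sigma\Phi'(0)=o(\sigma).
\]
So Lemma~\ref{L2} gives points $w_n=(b_n,\mu^n,\sigma_n)\to(b_*,0,0)$ that satisfy \eqref{vi}, with $g_n(w_n)\to0$.

\subsection{Passing to the limit}\label{S53}

Let $(x_n,z_n)$ be the solution of \eqref{mix} for $w_n$. Let $(\psi_n,\phi_n)$ solve the adjoint system
\begin{equation}\label{mixadj}
-(\dot\psi_n,\dot\phi_n)=\sum_{i=0}^N\mu^n_i\frac{\partial\ct H}{\partial(x,z)}(x_n,z_n,\psi_n,\phi_n,\lambda_n;\alpha_i(t))
\end{equation}
with $\psi_n(\tau_n)=0$ and $\phi_n(\tau_n)=0$. Choose $\lambda_n>0$ so that $(\psi_n(0),\phi_n(0),\lambda_n)\in\Sigma$. The usual formulas for derivatives with respect to parameters give, at $w_n$,
\begin{equation}\label{grad}
\begin{gathered}
\lambda_n\partial_bI=-\psi_n(0),\qquad\lambda_n\partial_\sigma I=-\phi_n(0),\\
\lambda_n\partial_{\mu_i}I=-\int_0^\theta\big[\ct H(\,\cdot\,;\alpha_i(t))-\ct H(\,\cdot\,;\alpha_0(t))\big]dt.
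\end{gathered}
\end{equation}
Here the dot stands for $(x_n,z_n,\psi_n,\phi_n,\lambda_n)$.

Pass to a subsequence along which
\[
(\psi_n(0),\phi_n(0),\lambda_n)\to(\psi_0,\phi_0,\lambda)\in\Sigma,\qquad\nabla l_n(b_n)\to\zeta\in\partial l(b_*).
\]
Then $(x_n,z_n,\psi_n,\phi_n)\to(x^*,t,\psi,\phi)$ uniformly on $[0,\theta]$. Multiply \eqref{vi} by $\lambda_n\le1$ and use \eqref{grad}. In the limit,
\[
(\lambda\zeta-\psi_0)(b-b_*)-\sum_{i=1}^N\mu_iA_i-\sigma\big(\phi_0+\lambda\Phi'(0)\big)\ge0
\]
for all $b\in\ct C'$, $\mu\in\Delta$, and $|\sigma|\le1$, where $A_i$ is the left-hand side of \eqref{c3} for $\alpha_i$. Varying $b$, $\sigma$, and $\mu$ separately, we obtain \eqref{c1}, \eqref{c2}, and \eqref{c3} for $\alpha_1,\dots,\alpha_N$.

\subsection{Backtracking}\label{S54}

It remains to show that $(\psi_0,\phi_0,\lambda)\in\Lambda$. Put $s_n=z_n(\theta)-\theta$; then $s_n\to0$. On $[\theta,\tau_n]$, the triple $(x_n,\psi_n,\phi_n)$ solves \eqref{shift} with $s=s_n$ and $\lambda=\lambda_n$. Continue it back to $t=0$ by that system, and denote the result by $(\bar x_n,\bar\psi_n,\bar\phi_n)$.

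Its values at $\theta$ converge, so it converges to $(x^*,\psi,\phi)$ uniformly on $[0,\theta]$. By \eqref{cauchy},
\[
-\lambda_n\nabla J(\bar x_n(0),s_n;\tau_n)=(\bar\psi_n(0),\bar\phi_n(0))\to(\psi_0,\phi_0).
\]
The integrands of $J(\bar x_n(0),s_n;\tau_n)$ and $I(w_n;\tau_n)$ coincide after $\theta$, and their integrals over $[0,\theta]$ have the same limit. Also $I(w_n;\tau_n)\to J_{**}$, because $g_n(w_n)\to0$. Hence $J(\bar x_n(0),s_n;\tau_n)\to J_{**}$. Theorem~\ref{T1} is proved.
\bo

\subsection{Costs bounded below}

We now prove Theorem~\ref{T4}. Let $|r|\le R$. If $D$ is summable, then so is $\dot D$, and $D(t)\to0$. In that case, adding a constant to $f_0$ changes neither the hypotheses nor the conclusion. So we may assume that $f_0\ge0$. Then \eqref{M} holds.

Let $\Lambda'$ be the closed set of points of $\Sigma$ for which $(\psi_0,\lambda)$ satisfies \eqref{limx}. Put $j(\theta)=\int_\theta^\infty Df_0^*\,dt$; this tends to zero as $\theta\to\infty$. Fix $\alpha_1,\dots,\alpha_N$ and an arbitrarily large $\theta$ as in Section~\ref{S51}. By the finite intersection property, it suffices to find a point of $\Lambda'$ that satisfies \eqref{c1}, \eqref{c3} for these pairs, and
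\begin{equation}\label{c2a}
|\phi_0+\lambda\Phi'(0)|\le2Rj(\theta).
\end{equation}

Let $F_n(\xi)\ge0$ be the integral of $D(t)f_0$ over $[\theta,\tau_n]$ along the trajectory generated by $u^*$ from $x(\theta)=\xi$. Put
\[
E_n(s)=\exp\big(R\sqrt{s^2+n^{-2}}\big).
\]
Then $D(t+s)\le E_n(s)D(t)$ and $|E_n'|\le RE_n$. For $p=(b,\mu)\in P$, let $(x,z)$ solve \eqref{mix} with $\sigma=0$, and put
\[
\tilde g_n(p)=l_n(b)+I(p,0;\theta)+E_n(z(\theta)-\theta)F_n(x(\theta))-l(b_*)-J_{**}.
\]
Since $f_0\geq0$, we have $\tilde g_n(p)\ge g_n(p,0)$. Also $\tilde g_n(p_*)\to0$. So there are positive $\gamma_n\to0$ with $\tilde g_n\ge-\gamma_n^2$ on $P$ and $\tilde g_n(p_*)\le\gamma_n^2$.

Let $p_n$ minimize $\tilde g_n(p)+\gamma_n|p-p_*|^2$ on $P$. Then $p_n\to p_*$ and $\tilde g_n(p_n)\to0$. Moreover, $\nabla\tilde g_n(p_n)(p-p_n)\ge-o(1)$ uniformly in $p\in P$. Let $(x_n,z_n)$ be the corresponding trajectory, and let $s_n=z_n(\theta)-\theta$. From $\tilde g_n(p_n)\to0$ we get
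\[
E_n(s_n)F_n(x_n(\theta))\to j(\theta).
\]
Solve \eqref{mixadj} on $[0,\theta]$ with the terminal values
\[
\psi_n(\theta)=-\lambda_nE_n(s_n)\nabla F_n(x_n(\theta)),\qquad\phi_n(\theta)=-\lambda_nE_n'(s_n)F_n(x_n(\theta)),
\]
and normalize as before. The formulas \eqref{grad} for the derivatives in $b$ and $\mu$ now hold with $\tilde g_n-l_n$ in place of $I$. As in Section~\ref{S53}, a limit point in $\Sigma$ satisfies \eqref{c1} and \eqref{c3} for $\alpha_1,\dots,\alpha_N$.

In addition, $|\phi(\theta)|\le\lambda Rj(\theta)$. Since $\phi_0+\lambda\Phi'(0)=\phi(\theta)+\lambda\int_\theta^\infty\dot Df_0^*\,dt$, this gives \eqref{c2a}.

Finally, $(x_n(\theta),\psi_n(\theta))$ is the value at $\theta$ of a solution of \eqref{shift} with $s=0$, with the multiplier $\lambda_nE_n(s_n)\to\lambda$, and with $\psi(\tau_n)=0$. Continuing it back to $t=0$ as in Section~\ref{S54}, we see that the limit point lies in $\Lambda'$. Theorem~\ref{T4} is proved.
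\bo

\section{The example for Theorem \ref{T3}}\label{S6}

Let $r$ have bounded variation on $[t_0,\infty)$, where $t_0\ge1$, and let it be constant on no half-line. Then $r$ has a finite limit. Fix $\kappa$ as in \eqref{kappa}.

The state is $x=(c,m,y)$. The coordinate $c$ is a clock, and the payoff of every admissible process will be the current value of a function $\Psi(x)$. A process whose clock is wrong by $\sigma$ discounts the increments of $\Psi$ differently. By Lemma~\ref{L4}, it can make a profit from an expense that is later refunded in full. The coordinate $m$ records $\sigma$, and we use these profits to keep the derivative of the payoff in $\sigma$ away from zero. While an expense is outstanding, that derivative is out of our control, and the derivative in $y$ is kept away from zero instead.

\subsection{Constructing the problem}

Fix a smooth convex function $q$ with $q(s)=s$ for $s\ge-1$ that is constant for $s\le-2$. Then $0\le q'\le1$ and $q\ge-2$. Fix a smooth $\chi$ with
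\[
0\le\chi'\le1,\qquad\chi(s)=0\ \text{ for }s\le-1,\qquad\chi(s)+\chi(-s)=1.
\]
Put $\delta_n=2^{-n}$, $\varepsilon_n=8\delta_n$, and
\[
h_n(m)=\delta_nq(-\kappa m/\delta_n)\quad(n\ge0),\qquad e_n=h_{n-1}-h_n\quad(n\ge1).
\]
Then $h_0(m)=-\kappa m$ for $|m|\le1$. By the convexity of $q$,
\begin{equation}\label{en}
e_n(m)=0\ \text{ for }\kappa m\le\delta_n,\qquad\kappa e_n'\le0,\qquad-4\delta_n\le e_n\le0.
\end{equation}

Choose successively compact intervals $S_1^+,S_1^-,S_2^+,S_2^-,\dots$, separated by gaps of length one, the first of which starts at $t_0+2$. Make each $S_n^\pm$ so long that its interior contains the support in $c$ of a function $B_n^\pm$ given by Lemma~\ref{L4} for $e=e_n$. Let $\Gamma_n^\pm$ be the corresponding integrals from that lemma.

Define $\Psi_0=0$ for $c\le t_0+1$, and
\[
\Psi_0(c,m,y)=h_{n-1}(m)+\varepsilon_nq(\pm y/\varepsilon_n)\qquad\text{for }c\in S_n^\pm.
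\]
On each gap, including $[t_0+1,t_0+2]$, let $\Psi_0$ be a convex combination of the two adjacent expressions. The weight is a translate of one fixed smooth step function of $c$. Then
\begin{equation}\label{tame}
|\partial_m\Psi_0|\le1,\quad|\partial_y\Psi_0|\le1,\quad|\Psi_0|+|\partial_c\Psi_0|\le\mathrm{const}\cdot(|m|+|y|).
\end{equation}
Put
\[
\Psi(c,m,y)=\Psi_0(c,m,y)+\sum_{n,\pm}B_n^\pm(c,m)\chi(\pm y/\varepsilon_n).
\]
The sum is locally finite and nonnegative. So $\Psi\in C^2$, and
\begin{equation}\label{Psi}
\Psi(c,0,0)\equiv0,\qquad\inf_{m,y}\Psi(c,m,y)\to0\quad\text{as }c\to\infty.
\end{equation}

Consider \eqref{P} with $U=\R^3$, $\ct C=\{0\}$, $l=0$, and
\[
f(x,u)=\big(1,\ u_1(c-m-u_2),\ u_3\big),\qquad f_0(x,u)=\frac{\nabla\Psi(x)f(x,u)}{D(c)}.
\]
These data satisfy the assumptions of Section~\ref{S1}, and they are of class $C^\infty$ if $D$ is. Every admissible process has $c(t)=t$, so its payoff on $[0,T]$ equals $\Psi(x(T))$.

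Let $k$ be a positive smooth function, to be chosen below, and put
\[
u^*(t)=(k(t),t,0),\qquad x^*(t)=(t,0,0).
\]
By \eqref{Psi}, this process is uniformly overtaking optimal, and $f_0^*\equiv0$.

\subsection{Solutions of the maximum principle}

For a solution $(\psi^*,\lambda^*)$ of the PMP, put $\pi(t)=\psi^*(t)-\lambda^*\nabla\Psi(x^*(t))$. Then
\[
H(x^*(t),u,\psi^*(t),\lambda^*,t)=\pi_c+\pi_mu_1(t-u_2)+\pi_yu_3 .
\]
So \eqref{max} means that $\pi_m\equiv\pi_y\equiv0$. Since $f_0^*\equiv0$, equation \eqref{adj} becomes $-\dot\pi=\pi\,\partial f/\partial x$. Its right-hand side vanishes when $\pi_m=0$. Thus the solutions of the PMP are exactly the nonzero pairs with $\lambda^*\ge0$ and
\[
\psi^*(t)=\lambda^*\nabla\Psi(x^*(t))+(h,0,0),\qquad h\in\R,
\]
and they have $H^*\equiv h$.

As $\nabla\Psi(0)=0$, the Michel condition holds only when $\psi^*(0)=0$ and $\lambda^*>0$. By \eqref{limx}, such a solution is not $\tau$-limiting for any $\tau$, provided that
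\begin{equation}\label{goal}
|\partial_bJ(b,0;T)|\ge1/4\qquad\text{for all small $b$ and all large }T.
\end{equation}
It remains to choose $k$ so that \eqref{goal} holds.

\subsection{Choosing the control}

Let $b=(\sigma,m_0,y)$ with $|b|\le1/4$, and let $\eta(t)=\exp(-\int_0^tk)$. The control $u^*$ generates from $b$ the trajectory
\[
x(t)=\big(t+\sigma,\ \sigma+\eta(t)(m_0-\sigma),\ y\big).
\]
Therefore
\[
J(b,0;T)=\int_0^TQ_\sigma(t+\sigma)\big[\partial_c\Psi(x(t))+\partial_m\Psi(x(t))\,\dot\eta(t)(m_0-\sigma)\big]dt .
\]
Replacing $\eta$ and $\dot\eta$ by zero turns this into
\[
G(\sigma,y;T)=\int_{-\infty}^{T+\sigma}Q_\sigma(c)\,\partial_c\Psi(c,\sigma,y)\,dc .
\]

The integrand of $J$ vanishes for $t\le1$, and its gradient in $b$ is a continuous function of $(t,b,\eta,\dot\eta)$. So, for each integer $i\ge1$, there is $\omega_i>0$ with the following property. If $\eta+|\dot\eta|\le\omega_i$ on $[i,i+1]$, then the replacement changes this gradient by at most $2^{-i}/8$ on $[i,i+1]$.

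Choose a smooth $\eta>0$ with $\eta(0)=1$ and $\dot\eta<0$ that satisfies all these bounds. For this, take for $-\dot\eta$ a positive function with integral one that is small enough on each $[i,i+1]$, $i\ge1$. With $k=-\dot\eta/\eta$, we obtain
\begin{equation}\label{JG}
|\partial_bJ(b,0;T)-\partial_bG(\sigma,y;T)|\le1/8\qquad\forall T,\ |b|\le1/4.
\end{equation}

\subsection{Estimating the gradient}

Put $c_T=T+\sigma$. Below, $O(|b|)$ is uniform in $T$. We have
\[
G=G_0+\sum_{n,\pm}\Gamma_n^\pm(\sigma,c_T)\chi(\pm y/\varepsilon_n),
\]
where $G_0$ is defined as $G$, with $\Psi_0$ in place of $\Psi$. Differentiation gives
\[
\partial_\sigma G_0=Q_\sigma(c_T)\,\partial_c\Psi_0(c_T,\sigma,y)+\int_{-\infty}^{c_T}\partial_\sigma Q_\sigma\,\partial_c\Psi_0\,dc+\int_{-\infty}^{c_T}Q_\sigma\,\partial_c\partial_m\Psi_0\,dc .
\]
By \eqref{tame}, \eqref{abel}, and Lemma~\ref{L1}, the first two terms are $O(|b|)$. For the same reasons, replacing $Q_\sigma$ by $1$ changes the third term by $O(|b|)$. The derivative in $y$ is treated like the third term. Hence
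\begin{equation}\label{G0}
\partial_\sigma G_0=\partial_m\Psi_0(c_T,\sigma,y)+O(|b|),\qquad\partial_yG_0=\partial_y\Psi_0(c_T,\sigma,y)+O(|b|).
\end{equation}

Let $T$ be large, and let $n$ be such that $c_T$ lies between the left ends of $S_n^+$ and $S_{n+1}^+$. The terms of the sum with index greater than $n$ vanish. By Lemma~\ref{L4}, those with index less than $n$ add up to
\[
\sum_{i<n}e_i(\sigma)=-\kappa\sigma-h_{n-1}(\sigma),
\]
which does not depend on $y$. There are three cases.

\emph{Case 1: $c_T\in S_n^+$ and $y\ge-\varepsilon_n$.} Here $\partial_y\Psi_0=1$, $\Gamma_n^-=0$, and $\Gamma_n^+\ge e_n\ge-4\delta_n$. So
\[
\partial_yG=1+\Gamma_n^+\chi'(y/\varepsilon_n)/\varepsilon_n+O(|b|)\ge1/2+O(|b|).
\]

\emph{Case 2: $c_T\in S_n^-$ and $y\le\varepsilon_n$.} Here $\partial_y\Psi_0=-1$ and $\Gamma_n^+=e_n$. The two terms with index $n$ add up to $e_n+(\Gamma_n^--e_n)\chi(-y/\varepsilon_n)$. Since $\Gamma_n^-\ge e_n$,
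\[
-\partial_yG\ge1+O(|b|).
\]

\emph{Case 3: all other $(c_T,y)$.} Either $c_T$ lies in a gap, or $c_T\in S_n^\pm$ and $\chi(\pm y/\varepsilon_n)=0$. By \eqref{G0},
\[
\partial_\sigma G=-\kappa+\vartheta e_n'(\sigma)+O(|b|)\qquad\text{with some }\vartheta\in[0,1].
\]
Indeed, $\vartheta=0$ on $S_n^+$, $\vartheta=\chi(y/\varepsilon_n)$ in the gap after it, and $\vartheta=1$ on $S_n^-$. In the gap after $S_n^-$, $\vartheta$ is the weight of $h_{n-1}$ in $\Psi_0$. By \eqref{en},
\[
-\kappa\,\partial_\sigma G\ge1+O(|b|).
\]

In all three cases, $|\partial_bG|\ge3/8$ for small $b$. Together with \eqref{JG}, this gives \eqref{goal}. Theorem~\ref{T3} is proved.
\bo

\begin{remark}\rm
The optimal process in this example can be made unique. Extend $u^*$ smoothly to $\R$, and add $\omega(c)|u-u^*(c)|^2$ to $f_0$, where $\omega$ is smooth and positive. Then the payoff of every other process has a positive lower limit. The solutions of the PMP do not change, since stationarity in $u_2$ and $u_3$ still forces $\pi_m=\pi_y=0$. If $\omega$ and $\omega'$ are small enough and decay fast enough, $\partial_bJ$ changes by at most $1/8$, so it stays away from zero.
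\end{remark}

\end{document}
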